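\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\LARGE\textbf{THE EXPONENT OF THE DIMENSION IN STAR DISCREPANCY BOUNDS FOR LACUNARY POINT SETS WITH SMALL GAP RATIO}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. L\"obbe proved that the points $\langle 2^{n-1}z\rangle$, $n\le N$, with $z$ uniformly distributed in $[0,1)^d$, have star discrepancy at most $C\sqrt{d\log d/N}$ with high probability. We determine how far such a bound extends to integer multipliers with $a_{n+1}/a_n\ge 1+1/L$. Let $\log L=(\log d)^A$ with $A>0$ fixed, let $N\ge dL^3$ and let $d\to\infty$. Then the worst such sequence has star discrepancy $d^{\theta+o(1)}/\sqrt N$ with high probability, where $\theta=\max(1/2,1-1/A)$. Thus for $A>2$ lacunary point sets can be worse than independent points by a power of the dimension. For every fixed $L$ and $N\to\infty$ we also express the best dimension-free constant in front of $\sqrt{d/N}$, up to an absolute factor, by an extremal GCD sum. This constant is $\exp((\log L)^{1/2+o(1)})$ as $L\to\infty$.
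\end{abstract}

\section{Introduction}

For $y\in[0,1]^d$ write $[0,y)=\prod_{i=1}^d[0,y_i)$ and $\lambda(y)=y_1\cdots y_d$. The \textit{star discrepancy} of points $x_1,\ldots,x_N\in[0,1)^d$ is
\begin{equation*}
 D_N^*=\sup_{y\in[0,1]^d}\left|\frac1N\sum_{n=1}^N\mathbf 1_{[0,y)}(x_n)-\lambda(y)\right|.
\end{equation*}
Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} showed that independent uniform points satisfy $D_N^*\le C\sqrt{d/N}$ with positive probability. Aistleitner and Hofer \cite{AH14} made the relation between the constant and the probability explicit. Doerr \cite{D14} proved the matching lower bound for independent points when $N\ge d$, and Doerr, Doerr and Gnewuch \cite{DDG18} extended it to Latin hypercube samples. For recent lower bounds for arbitrary point sets see Dick \cite{D26}.

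To save random digits, L\"obbe \cite{L14a} replaced independent points by
\begin{equation}\label{points}
 x_n=\langle a_nz\rangle,\qquad z\ \text{uniformly distributed in }[0,1)^d,
\end{equation}
where $a_n=2^{n-1}$ and $\langle\cdot\rangle$ is the fractional part, taken in each coordinate. For $d\ge2$ he obtained
\begin{equation}\label{loebbe}
 D_N^*\le(87-7d^{-1}\log\varepsilon)\sqrt{\frac{d\log_2d}{N}}
\end{equation}
with probability at least $1-\varepsilon$. Neum\"uller and Pillichshammer \cite{NP18} proved a digital analogue. Suzuki \cite{S26} recently saved random digits in a different way, by bounded independence.

In \cite{L14a} the powers of two are presented as one instance of a lacunary system, that is, a system satisfying a Hadamard gap condition with some ratio $q>1$. We write $q=1+1/L$ with a real number $L\ge1$. A finite or infinite set of positive integers $a_1<a_2<\cdots$ is called \textit{$L$-lacunary} if
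\begin{equation}\label{gap}
 a_{n+1}/a_n\ge 1+1/L\qquad\text{for all }n.
\end{equation}
In fixed dimension the points (\ref{points}) then obey a bounded law of the iterated logarithm, as independent points do; see Philipp \cite{P75} and L\"obbe \cite{L14b}. Berkes and Philipp \cite{BP94} showed that this can fail under weaker gap conditions. These results leave open how the gap ratio affects the dependence on $d$, which is the point of (\ref{loebbe}). We know of no earlier example of lacunary point sets which lose a power of $d$ against independent points.

We construct such examples and prove that their exponent is optimal. From now on $D_N^*$ refers to the points (\ref{points}).

\begin{theorem}\label{T1}
Let $A>0$ and $\eta>0$, and put $\theta=\max(1/2,\,1-1/A)$. Let $d\ge d_0(A,\eta)$ and $L=\exp((\log d)^A)$.
\begin{itemize}
\item[(a)] There is an $L$-lacunary sequence such that for each $N\ge dL^3$
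\begin{equation*}
 D_N^*\ge d^{\theta-\eta}/\sqrt N
\end{equation*}
with probability at least $1-e^{-cd}$.
\item[(b)] For every $L$-lacunary sequence and each $N\ge dL^3$
\begin{equation*}
 D_N^*\le d^{\theta+\eta}/\sqrt N
\end{equation*}
with probability at least $1-e^{-d}$.
\end{itemize}
\end{theorem}

Here the gap ratio depends on $d$. This is necessary for an exponent above $1/2$, since the next theorem shows that
\begin{equation*}
 K(L)=\sup_{d\ge1}\ \sup_{(a_n)\ L\text{-lacunary}}\ \limsup_{N\to\infty}\ \sqrt{N/d}\ \EE D_N^*
\end{equation*}
is finite. Its size is given by the arithmetic quantity
\begin{equation*}
 \Gamma(L)=\sup_M\frac1{|M|}\sum_{a,b\in M}\frac{\gcd(a,b)}{\max(a,b)},
\end{equation*}
where $M$ runs through the finite nonempty $L$-lacunary sets.

\begin{theorem}\label{T2}
For all $L\ge1$ we have $c\sqrt{\Gamma(L)}\le K(L)\le C\sqrt{\Gamma(L)}$. As $L\to\infty$,
\begin{equation}\label{Kbounds}
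 (1+o(1))\sqrt{\frac{\log L}{\log\log L}}\le\log K(L)\le(\sqrt2+o(1))\sqrt{\frac{\log L\,\log\log\log L}{\log\log L}}.
\end{equation}
Moreover, for every $d\ge L$ there is an $L$-lacunary sequence such that for each $N\ge dL^2$
\begin{equation}\label{polyrange}
 D_N^*\ge\exp\left((1+o(1))\sqrt{\frac{\log L}{\log\log L}}\right)\sqrt{\frac dN}
\end{equation}
with probability at least $1-e^{-cd}$. The term $o(1)$ depends only on $L$.
\end{theorem}

We do not close the gap of order $\sqrt{\log\log\log L}$ in (\ref{Kbounds}). By the first assertion of the theorem, this is now a question about $\Gamma(L)$ alone.

Theorem \ref{T2} locates the limit of L\"obbe's bound. Fix $\eta>0$, let $d$ be large, and let $N$ be large in terms of $d$. The estimate $\EE D_N^*\le C\sqrt{d\log d/N}$ holds for all $L$-lacunary sequences if $\log L\le(\log\log d)^{2-\eta}$. It fails for some of them if $\log L\ge(\log\log d)^{2+\eta}$. For $L=d$ and $N=d^3$, (\ref{polyrange}) shows that no power of $\log d$ would repair it.

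The loss of a power of $d$ also occurs for a single sequence, used in all dimensions, under an Erd\H{o}s gap condition.

\begin{corollary}\label{C1}
Let $0<\beta\le1/2$. Every sequence of positive integers with $a_{n+1}/a_n\ge1+n^{-\beta}$ for all $n$ satisfies
\begin{equation*}
 \EE D_N^*\le C\,\frac{d\,(\log N)^C}{\sqrt N}\qquad(d\ge1,\ N\ge3).
\end{equation*}
There is such a sequence for which $d$ cannot be replaced by $d^\theta$ with any $\theta<1$, whatever the value of $C$.
\end{corollary}

The mechanism is as follows. A box of volume comparable to one may omit an interval of length about $1/d$ in each coordinate. For such intervals, the correlation between two multipliers with reduced ratio $u/v$ is about $1/\max(u,v)$ as long as $u,v\le d$. For an interval of fixed length it is only $O(1/(uv))$. So the dimension acts as a cutoff in a GCD sum. For $A>2$ the factor $d^{1-1/A+o(1)}$ in Theorem \ref{T1} is the number of integers up to $d$ without prime factors above $\log L$. A transition at the same place is known for large character sums; see Granville and Soundararajan \cite{GS01}.

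Several ingredients are borrowed. The link between dilated sums and GCD sums goes back to Koksma, and GCD sums with exponent $1/2$ were used by Dyer and Harman in metric Diophantine approximation; see Aistleitner, Berkes and Seip \cite{ABS15} for this history. Our examples place one finite set at widely separated scales, much as in the one-dimensional counterexamples of \cite{ABS15,BP94}. The finite sets come from G\'al \cite{G49} and Soundararajan \cite{S08}, and the bad box is found by Doerr's greedy procedure \cite{D14}. The upper bounds use the block method of Takahashi \cite{T62} and Philipp \cite{P75}, and chaining over bracketing covers as in \cite{A11,L14a}. Two further steps make the bounds match. Lemma \ref{reson} converts approximate rational relations among the $a_n$ into exact ones. A martingale in the coordinates then carries a one-dimensional estimate to dimension $d$.

\section{Preliminaries}

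A \textit{$\delta$-bracketing cover} is a set of pairs $(v,w)$ of points of $[0,1]^d$, with $v\le w$ in each coordinate and $\lambda(w)-\lambda(v)\le\delta$, such that every $y\in[0,1]^d$ satisfies $v\le y\le w$ for one of the pairs.

\begin{lemma}[{\cite[Theorem 1.15]{G08}}]\label{cover}
For $d\ge1$ and $0<\delta\le1$ there is a $\delta$-bracketing cover with at most $\frac12(2e)^d(\delta^{-1}+1)^d$ pairs. In particular, $e^{3dh}$ pairs suffice for $\delta=2^{-h}$, $h\ge1$.
\end{lemma}

Let $G_\alpha(n)$ be the supremum of $|M|^{-1}\sum_{a,b\in M}\gcd(a,b)^{2\alpha}(ab)^{-\alpha}$ over all nonempty sets $M$ of at most $n$ positive integers. We need three known estimates. The first is stated in a slightly weakened form.

\begin{lemma}\label{known}
\begin{itemize}
\item[(a)] \textnormal{\cite[Theorem 1]{ABS15}} For $n\ge3$ and $1/2<\alpha<1$,
\begin{equation*}
 \log G_\alpha(n)\le C\left(\frac1{1-\alpha}+\frac1{\sqrt{2\alpha-1}}\right)(\log n)^{1-\alpha}.
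\end{equation*}
\item[(b)] \textnormal{\cite[Th\'eor\`eme 1.1]{BT19}} As $n\to\infty$,
\begin{equation*}
 \log G_{1/2}(n)=(2\sqrt2+o(1))\sqrt{\frac{\log n\,\log\log\log n}{\log\log n}}.
\end{equation*}
\item[(c)] \textnormal{\cite[Theorem 2.1]{S08}} As $n\to\infty$, the maximum of $\sum_{mj\le n}r(m)r(mj)j^{-1/2}$ over all $r\ge0$ with $\sum_{m\le n}r(m)^2=1$ is $\exp\big((1+o(1))\sqrt{\log n/\log\log n}\big)$.
\end{itemize}
\end{lemma}

Let $1/2\le\alpha<1$ and put $\kappa=2-2\alpha\in(0,1]$. If $a/b=u/v$ in lowest terms, define
\begin{equation*}
 k_\alpha(a,b)=\frac{\min(u,v)^\kappa}{uv},\qquad
 \Gamma_\alpha(L)=\sup_M\frac1{|M|}\sum_{a,b\in M}k_\alpha(a,b).
\end{equation*}
The supremum is again over finite nonempty $L$-lacunary sets. Note that $k_{1/2}(a,b)=1/\max(u,v)$, so $\Gamma_{1/2}=\Gamma$. We keep the notation $q=1+1/L$ and often use $\log q\ge1/(2L)$.

\begin{corollary}\label{gamma}
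\begin{itemize}
\item[(a)] With $\ell=\lceil2L\log(2L)\rceil$ we have $1\le\Gamma_\alpha(L)\le2G_\alpha(2\ell)+1$.
\item[(b)] As $L\to\infty$ there are sets $M$ of integers in $[1,L]$ with
\begin{equation*}
 \frac1{|M|}\sum_{a,b\in M}k_{1/2}(a,b)\ge\exp\left((2+o(1))\sqrt{\frac{\log L}{\log\log L}}\right).
\end{equation*}
Every set of integers in $[1,L]$ is $L$-lacunary.
\end{itemize}
\end{corollary}

\textit{Proof.} (a) The diagonal terms give the lower bound. Let $M=\{a_1<a_2<\cdots\}$ be $L$-lacunary. Then $k_\alpha(a_n,a_m)\le q^{-|n-m|}$, so the pairs with $|n-m|>\ell$ contribute at most $2Lq^{-\ell}|M|\le|M|$. Every other pair of indices lies in a window $(j\ell,(j+2)\ell]$ with $j\ge0$, and each index lies in at most two windows. Since $k_\alpha(a,b)\le(uv)^{-\alpha}=\gcd(a,b)^{2\alpha}(ab)^{-\alpha}$, these pairs contribute at most $2G_\alpha(2\ell)|M|$.

(b) The last sentence is clear. Let $\gamma$ be the maximum of the left side over nonempty $M\subset[1,L]$. For functions on the integers in $[1,L]$ put $(Tr)(m)=\sum_{j\le L/m}r(mj)j^{-1/2}$. If $W\subset[1,L]$ lies in one interval $[2^i,2^{i+1})$, then
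\begin{equation*}
 \|T\mathbf 1_W\|_2^2=\sum_{a,b\in W}\frac1{\sqrt{ab}}\sum_{m\mid\gcd(a,b)}m\le\sqrt2\,(1+\log L)\,\gamma\,|W|.
\end{equation*}
Let $r\ge0$ with $\|r\|_2=1$. Round $\max(r,1/L)$ up to a power of two and call the result $r'$. Then $\|r'\|_2\le3$. Hence $r'$ is a sum of $O(\log^2L)$ multiples of indicator functions as above, each of norm at most $3$. As $T$ has nonnegative entries,
\begin{equation*}
 \sum_mr(m)(Tr)(m)\le\|Tr'\|_2\le C(\log L)^{5/2}\sqrt\gamma .
\end{equation*}
Now apply Lemma \ref{known}(c). \eop

An \textit{arc} is the image modulo one of a half-open interval $I$ of length $|I|\le1$. We write $f_I=\mathbf 1_I-|I|$, extended with period one. The next computation is classical; compare Fukuyama \cite{F08}.

\begin{lemma}\label{cov}
Let $u,v$ be coprime positive integers.
\begin{itemize}
\item[(a)] If $I,I'$ are arcs of length $t$, then
\begin{equation*}
 \left|\int_0^1f_I(uz)f_{I'}(vz)\,dz\right|\le2\,(t(1-t))^\kappa\,k_\alpha(u,v).
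\end{equation*}
\item[(b)] If $I=I'=[1-t,1)$, the integral is nonnegative. If also $t\max(u,v)<1$, it equals $t/\max(u,v)-t^2$.
\end{itemize}
\end{lemma}

\textit{Proof.} The function $P_vf(z)=v^{-1}\sum_{l=0}^{v-1}f((z+l)/v)$ has Fourier coefficients $\hat f(jv)$, $j\in\mathbb Z$. By Parseval's identity and coprimality, our integral equals $\int_0^1P_vf_I\cdot P_uf_{I'}$.

The number of points of $z+\mathbb Z$ in the real interval $vI$ is $\lfloor vt\rfloor+\mathbf 1_J(z)$, where $J$ is an arc of length $\langle vt\rangle$. Hence $P_vf_I=f_J/v$. Likewise $P_uf_{I'}=f_{J'}/u$ with $|J'|=\langle ut\rangle$. The integral therefore equals
\begin{equation*}
 \frac{|J\cap J'|-|J||J'|}{uv}.
\end{equation*}
Its modulus is at most $\min(1,t\min(u,v))/(uv)\le t^\kappa k_\alpha(u,v)$. By passing to complements we may replace $t$ by $\min(t,1-t)\le2t(1-t)$, which gives (a). In (b) the arcs $J=[1-\langle vt\rangle,1)$ and $J'=[1-\langle ut\rangle,1)$ are nested, and both claims follow. \eop

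For the rest of this section let $N\ge3$ and $1\le L\le N$, and put
\begin{equation*}
 R=N^2,\qquad\rho=\lceil2\log_2N\rceil,\qquad\mu=R^{-2\rho-3}.
\end{equation*}
We shall use that distinct positive integers $P,P'$ satisfy
\begin{equation}\label{liouville}
 |\log(P/P')|\ge1/\max(P,P').
\end{equation}
Let $b_1<b_2<\cdots$ be at most $N$ positive integers with $b_{n+1}/b_n\ge q^2$. Call a pair $(n,m)$ \textit{resonant} if there are coprime positive integers $u,v\le R$ with
\begin{equation*}
 |\log(b_n/b_m)-\log(u/v)|\le\mu .
\end{equation*}
By (\ref{liouville}) the fraction $u/v$ is then unique. Put $\psi(n,m)=k_\alpha(u,v)$ for resonant pairs, and $\psi(n,m)=0$ otherwise.

\begin{lemma}\label{reson}
For all weights $w_n\ge0$,
\begin{equation*}
 \sum_{n,m}w_nw_m\psi(n,m)\le2\,\Gamma_\alpha(L)\,\max_nw_n\sum_nw_n .
\end{equation*}
\end{lemma}

\textit{Proof.} For a set $W$ of indices put $\psi(W)=\sum_{n,m\in W}\psi(n,m)$. We first prove
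\begin{equation}\label{sets}
 \psi(W)\le2\Gamma_\alpha(L)|W|
\end{equation}
by induction on $|W|$, using the ball-growing argument from graph partitioning (see \cite{LR99}). The empty set is trivial.

Regard the resonant pairs as edges of a graph on $W$. Fix $n_0\in W$ and let $X_j$ be the ball of radius $j$ around $n_0$. We have $\psi(X_0)=1$ and $\psi(X_\rho)\le N^2\le2^\rho$. Hence there is $j<\rho$ with $\psi(X_{j+1})\le2\psi(X_j)$.

For $n\in X_j$ multiply the fractions along a shortest path from $n$ to $n_0$. This gives a rational number $\xi_n$, with numerator and denominator at most $R^\rho$, such that
\begin{equation*}
 |\log(b_n/b_{n_0})-\log\xi_n|\le\rho\mu .
\end{equation*}
Suppose that $n,m\in X_j$ form a resonant pair with fraction $u/v$. The number $\xi_nv/(\xi_mu)$ has numerator and denominator at most $R^{2\rho+1}$. Its logarithm has modulus at most $(2\rho+1)\mu<R^{-2\rho-1}$. By (\ref{liouville}) it equals one, so $\xi_n/\xi_m=u/v$ exactly. Moreover, for any $n>m$ in $X_j$,
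\begin{equation*}
 \log(\xi_n/\xi_m)\ge2\log q-2\rho\mu\ge\log q,
\end{equation*}
because $2\rho\mu\le1/(2N)\le\log q$. After clearing denominators the $\xi_n$ thus form an $L$-lacunary set, and $\psi(X_j)\le\Gamma_\alpha(L)|X_j|$.

A resonant pair in $W$ with an entry in $X_j$ has both entries in $X_{j+1}$. Therefore
\begin{equation*}
 \psi(W)\le\psi(W\setminus X_j)+\psi(X_{j+1})\le\psi(W\setminus X_j)+2\Gamma_\alpha(L)|X_j|,
\end{equation*}
and (\ref{sets}) follows.

For general weights we may assume $\max w_n=1$. Put each $n$ into $W$ independently with probability $w_n$. Then $\PP(n,m\in W)\ge w_nw_m$, and it remains to take expectations in (\ref{sets}). \eop

Write $e(z)=e^{2\pi iz}$ and let $F(z)=\sum_{|h|<R}(1-|h|/R)e(hz)$ be the Fej\'er kernel. It is an even probability density on $[-1/2,1/2]$, and $F(z)\le1/(4Rz^2)$ there. Hence
\begin{equation}\label{fejer}
 \int_{1/N\le|z|\le1/2}F(z)\,dz\le\frac1{2N}.
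\end{equation}
The following estimate takes the place of Bernstein's inequality.

\begin{lemma}\label{mgf}
There is a number $B=B(L,N)$ with $1\le B\le CL\log^2N$ and the following property. Let $a_1,\ldots,a_N$ be $L$-lacunary, let $I$ be an arc of length $t$, and put $g=f_I*F$. If $0\le w_n\le1$ and $|s|\le1/B$, then
\begin{equation*}
 \int_0^1\exp\Big(s\sum_{n=1}^Nw_ng(a_nz)\Big)dz\le\exp\Big(16s^2\,\Gamma_\alpha(L)\,(t(1-t))^\kappa\max_nw_n\sum_nw_n\Big).
\end{equation*}
\end{lemma}

\textit{Proof.} Put $B_0=\lceil L\log(8R/\mu)\rceil$ and $B=4B_0$. Split $(a_n)$ according to the parity of $n$. Each of the two subsequences $(b_n)$ has ratios at least $q^2$. Cut it into blocks of $B_0$ consecutive terms, the last one possibly shorter, and separate the even blocks from the odd ones. This splits the sum into four parts. By H\"older's inequality it suffices to prove the estimate for each part, with $4$ in place of $16$, for $|s|\le1/B_0$.

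Let $J_1,J_2,\ldots$ be the index blocks of one part, and index the weights like the $b_n$. Let $\underline b_j$ and $\overline b_j$ be the least and the greatest $b_n$ with $n\in J_j$. Then
\begin{equation}\label{sep}
 \underline b_{j+1}\ge q^{2B_0}\,\overline b_j\ge(8R/\mu)\,\overline b_j .
\end{equation}
Put $U_j(z)=\sum_{n\in J_j}w_ng(b_nz)$. As $|g|\le1$, we have $|sU_j|\le1$. For $n,m\in J_j$ expand
\begin{equation*}
 g(b_nz)g(b_mz)=\sum_{0<|h|,|h'|<R}\hat g(h)\overline{\hat g(h')}\,e((hb_n-h'b_m)z).
\end{equation*}
If $(n,m)$ is resonant with fraction $u/v$, the terms with $hu=h'v$ add up to
\begin{equation*}
 \int_0^1g(b_nz+u\zeta)\,g(b_mz+v\zeta)\,d\zeta .
\end{equation*}
Since $g$ is an average of translates of $f_I$, Lemma \ref{cov}(a) bounds this by $2(t(1-t))^\kappa\psi(n,m)$, for every $z$.

All remaining terms, for resonant and for nonresonant pairs, satisfy $|hb_n-h'b_m|\ge\mu\underline b_j$. This is clear if $hh'<0$. If $hh'>0$, it follows from $|\log(hb_n/(h'b_m))|>\mu$.

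By Lemma \ref{reson} we conclude that $U_j^2\le\sigma_j^2+V_j$ pointwise, where
\begin{equation*}
 \sigma_j^2=4\Gamma_\alpha(L)(t(1-t))^\kappa\max_nw_n\sum_{n\in J_j}w_n
\end{equation*}
and $V_j$ is the real trigonometric polynomial formed by the remaining terms. The frequencies of $T_j=sU_j+s^2V_j$ have moduli in $[\mu\underline b_j,2R\overline b_j]$. Using $e^x\le1+x+x^2$ for $|x|\le1$ we get
\begin{equation*}
 0<e^{sU_j}\le1+s^2\sigma_j^2+T_j .
\end{equation*}
By (\ref{sep}) we have $\sum_{i<j}2R\overline b_i<\mu\underline b_j$. Thus every nonempty product of $T_j$'s with distinct indices has integral zero, and
\begin{equation*}
 \int_0^1\prod_je^{sU_j}\,dz\le\prod_j(1+s^2\sigma_j^2)\le\exp\Big(s^2\sum_j\sigma_j^2\Big).
\end{equation*}
This is the required estimate. \eop

\section{Proof of main theorems}

We first prove a lower and an upper bound which hold for all $L$ and $d$. The theorems then follow by choosing parameters.

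\begin{proposition}\label{lower}
Let $d\ge1$, let $M_0$ be a finite nonempty $L$-lacunary set, and put
\begin{equation*}
 \gamma=\frac1{|M_0|}\sum_{\substack{a,b\in M_0\\k_{1/2}(a,b)\ge1/d}}k_{1/2}(a,b)\ \ge1 .
\end{equation*}
There is an infinite $L$-lacunary sequence such that for each $N\ge d|M_0|^2$ we have $D_N^*\ge c\sqrt{\gamma d/N}$ with probability at least $1-e^{-cd}$.
\end{proposition}

\textit{Proof.} Put $t=1/(16d)$ and $I=[1-t,1)$. For $M\subset M_0$ let
\begin{equation*}
 V(M)=\int_0^1\Big(\sum_{a\in M}f_I(a\zeta)\Big)^2d\zeta .
\end{equation*}
The integral of $f_I(a\zeta)f_I(b\zeta)$ depends only on $a/b$. So Lemma \ref{cov}(b) gives $V(M_0)\ge t\gamma|M_0|/2$. Choose a nonempty $M\subset M_0$ which maximizes $V(M)/|M|$, and call the maximum $\sigma^2$. Then $\sigma^2\ge\gamma/(32d)$.

Let $Q=16d\prod_{a\in M}a$, and let $(a_n)$ be the increasing enumeration of
\begin{equation*}
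 \{aQ^j:\ a\in M,\ j\ge0\}.
\end{equation*}
This sequence is $L$-lacunary because $Q\ge2\max M$. For $a\in M$ the function $f_I(aQ^j\zeta)$ depends only on the $(j+1)$-th digit of $\zeta$ in base $Q$. If $\zeta$ is uniform in $[0,1)$, the blocks belonging to different $j$ are therefore independent.

For $W\subset\{1,\ldots,N\}$ put $Z_W(\zeta)=-\sum_{n\in W}f_I(a_n\zeta)$. By independence and the maximality of $M$ we have $\|Z_W\|_2^2\le\sigma^2|W|$ for every $W$. The complete blocks cover at least half of $\{1,\ldots,N\}$, so $\|Z_{\{1,\ldots,N\}}\|_2^2\ge\sigma^2N/2$. Now let $|W|\ge7N/8$. The triangle inequality gives
\begin{equation*}
 \|Z_W\|_2\ge\sigma\sqrt{N/2}-\sigma\sqrt{N/8}=\sigma\sqrt{N/8}\ge\frac1{16}\sqrt{\frac{\gamma N}d}\ge\frac{|M|}{16}.
\end{equation*}
Since $Z_W$ is a sum of independent centered variables bounded by $|M|$,
\begin{equation*}
 \EE Z_W^4\le3\|Z_W\|_2^4+|M|^2\|Z_W\|_2^2\le259\,\|Z_W\|_2^4 .
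\end{equation*}
H\"older's inequality now yields $\EE\max(Z_W,0)=\frac12\EE|Z_W|\ge\|Z_W\|_2/34$. By the Paley--Zygmund inequality there is an absolute constant $c_1>0$ with
\begin{equation}\label{gain}
 \PP\Big(Z_W\ge c_1\sqrt{\gamma N/d}\Big)\ge c_1\qquad\text{whenever }|W|\ge7N/8 .
\end{equation}

Following \cite{D14}, we choose $y_1,\ldots,y_d\in\{1-t,1\}$ one after another. Let $W_i$ be the set of $n\le N$ with $\langle a_nz_l\rangle<y_l$ for all $l\le i$, and let $E_i=|W_i|-Ny_1\cdots y_i$. Thus $E_0=0$. Step $i$ is a \textit{success} if $Z_{W_{i-1}}(z_i)\ge c_1\sqrt{\gamma N/d}$. In that case we put $y_i=1-t$ and obtain
\begin{equation*}
 E_i=(1-t)E_{i-1}+Z_{W_{i-1}}(z_i).
\end{equation*}
Otherwise we put $y_i=1$, and $E_i=E_{i-1}$.

All $E_i$ are nonnegative, so $|W_i|\ge(1-t)^dN\ge15N/16$ throughout. The set $W_{i-1}$ depends only on $z_1,\ldots,z_{i-1}$. By (\ref{gain}), each step succeeds with conditional probability at least $c_1$. Chernoff's bound shows that there are at least $c_1d/2$ successes with probability at least $1-e^{-c_1d/8}$. On this event
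\begin{equation*}
 ND_N^*\ge E_d\ge\frac{15}{16}\cdot\frac{c_1d}2\cdot c_1\sqrt{\frac{\gamma N}d},
\end{equation*}
as claimed. \eop

\begin{proposition}\label{upper}
Let $d\ge1$, $N\ge3$, $L\ge1$, $1/2\le\alpha<1$ and $0<\varepsilon<1$. If $a_1,\ldots,a_N$ is $L$-lacunary, then with probability at least $1-\varepsilon$
\begin{equation*}
 D_N^*\le C(1-d^{-1}\log\varepsilon)\left(\frac{\sqrt{\Gamma_\alpha(L)}}{(1-\alpha)^{3/2}}\,\frac{d^\alpha}{\sqrt N}+\frac{dL\log^4N}N\right).
\end{equation*}
The same bound without the factor $1-d^{-1}\log\varepsilon$ holds for $\EE D_N^*$.
\end{proposition}

\textit{Proof.} The last assertion follows from the first by integrating the tail. We may assume $L\le N$, as the bound is trivial otherwise. Put $\omega=1-d^{-1}\log\varepsilon$ and $\Lambda=\Gamma_\alpha(L)d^{1-\kappa}$.

\smallskip
\textit{Step 1: smoothing and stopping.} For $t\in[0,1]$ let $\phi_t=\mathbf 1_{[0,t)}*F$. These functions increase with $t$, from $\phi_0=0$ to $\phi_1=1$. For $y\in[0,1]^d$ put
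\begin{equation*}
 S(y)=\sum_{n=1}^N\prod_{i=1}^d\phi_{y_i}(a_nz_i)-N\lambda(y),\qquad
 \Delta_i=\sup\{|S(y)|:\ y_l=1\text{ for all }l>i\}.
\end{equation*}
Then $0=\Delta_0\le\Delta_1\le\cdots\le\Delta_d\le N$, and $\Delta_i$ depends only on $z_1,\ldots,z_i$.

Fix a threshold $\Delta$ with $1\le\Delta<N$. Let $\tau$ be the first $i$ with $\Delta_i>\Delta$, and let $\tau=d$ if there is none. Define
\begin{equation*}
 Y_i(y)=\sum_{n=1}^Nw_{n,i}(y)\big(\phi_{y_i}(a_nz_i)-y_i\big),\qquad
 w_{n,i}(y)=\prod_{l<i}\phi_{y_l}(a_nz_l)\prod_{l>i}y_l .
\end{equation*}
The sum $\tilde S(y)=\sum_{i\le\tau}Y_i(y)$ telescopes:
\begin{equation}\label{stopped}
 \tilde S(y)+N\lambda(y)=\sum_{n=1}^N\prod_{l\le\tau}\phi_{y_l}(a_nz_l)\prod_{l>\tau}y_l .
\end{equation}
The right side is nondecreasing in each $y_l$, and $\tilde S(0)=0$. Also $\sup|\tilde S|\ge\Delta_\tau$. Hence $\Delta_d>\Delta$ implies $\sup|\tilde S|>\Delta$.

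\smallskip
\textit{Step 2: increments.} Let $y\le y'$ and $\lambda(y')-\lambda(y)\le\delta$, where $\Delta/(4N)\le\delta\le1$. Write $p_i=\prod_{l>i}y_l$ and $P_i=\prod_{l\ne i}y_l$, and define $p_i',P_i'$ from $y'$ in the same way. Fix $i$ and abbreviate $w_n=w_{n,i}(y)$, $w_n'=w_{n,i}(y')$. Then
\begin{equation*}
 Y_i(y')-Y_i(y)=\sum_n(w_n'-w_n)\,(f_{[0,y_i')}*F)(a_nz_i)+\sum_nw_n\,(f_{[y_i,y_i')}*F)(a_nz_i),
\end{equation*}
with $0\le w_n'-w_n\le p_i'$ and $0\le w_n\le p_i$. The weights and the event $\{i\le\tau\}=\{\Delta_{i-1}\le\Delta\}$ depend only on $z_1,\ldots,z_{i-1}$. On this event
\begin{equation*}
 \Big|\sum_nw_n-NP_i\Big|\le\Delta,\qquad\Big|\sum_nw_n'-NP_i'\Big|\le\Delta .
\end{equation*}
By the Cauchy--Schwarz inequality and Lemma \ref{mgf}, for $|s|\le1/(2B)$,
\begin{equation}\label{cond}
 \EE\Big(\exp\big(s\mathbf 1_{\{i\le\tau\}}(Y_i(y')-Y_i(y))\big)\,\Big|\,z_1,\ldots,z_{i-1}\Big)\le\exp\big(32s^2\Gamma_\alpha(L)v_i\big),
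\end{equation}
where
\begin{equation*}
 v_i=p_i'\big(N(P_i'-P_i)+2\Delta\big)\big(y_i'(1-y_i')\big)^\kappa+p_i(NP_i+\Delta)(y_i'-y_i)^\kappa .
\end{equation*}
We have $y_i'(P_i'-P_i)\le\delta$, and $t\le t^\kappa$ for $t\in[0,1]$. Therefore
\begin{equation*}
 v_i\le(N\delta^\kappa+2\Delta)\big(p_i'(1-y_i')\big)^\kappa+N\big(P_i(y_i'-y_i)\big)^\kappa+\Delta\big(p_i(1-y_i)\big)^\kappa .
\end{equation*}
The sums $\sum_ip_i'(1-y_i')$ and $\sum_ip_i(1-y_i)$ telescope and are at most one. Moreover $\sum_iP_i(y_i'-y_i)\le\lambda(y')-\lambda(y)\le\delta$. Concavity gives $\sum_{i\le d}t_i^\kappa\le d^{1-\kappa}(\sum_it_i)^\kappa$ for $t_i\ge0$, so
\begin{equation*}
 \sum_{i=1}^dv_i\le d^{1-\kappa}(2N\delta^\kappa+3\Delta)\le14\,d^{1-\kappa}N\delta^\kappa .
\end{equation*}
Iterating (\ref{cond}) we get $\EE\exp(s(\tilde S(y')-\tilde S(y)))\le\exp(Cs^2\Lambda N\delta^\kappa)$ for $|s|\le1/(2B)$. Markov's inequality then gives, for all $\nu>0$,
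\begin{equation}\label{tail}
 \PP\Big(|\tilde S(y')-\tilde S(y)|>C\sqrt{\Lambda N\delta^\kappa\nu}+CB\nu\Big)\le2e^{-\nu}.
\end{equation}

\smallskip
\textit{Step 3: chaining.} Let $H=\lceil\log_2(2N/\Delta)\rceil$, so that $\Delta/(4N)\le2^{-H}\le\Delta/(2N)$ and $H\le C\log N$. For $1\le h\le H$ take a $2^{-h}$-bracketing cover $\mathcal C_h$ as in Lemma \ref{cover}.

We define \textit{links} of levels $0,\ldots,H$.
\begin{itemize}
\item The links of level $0$ are the pairs $(0,v)$, where $v$ is a lower corner in $\mathcal C_1$.
\item For $1\le h<H$ and each lower corner $v$ in $\mathcal C_{h+1}$, fix a pair $(v^-,w)\in\mathcal C_h$ with $v^-\le v\le w$. Then $(v^-,v)$ is a link of level $h$.
\item The links of level $H$ are the pairs in $\mathcal C_H$.
\end{itemize}
There are at most $e^{3d(h+1)}$ links of level $h$. Apply (\ref{tail}) to each of them with $\delta=2^{-h}$ and $\nu=6\omega d(h+1)$. The union of all exceptional events has probability at most $2\sum_{h\ge1}e^{-3\omega dh}\le\varepsilon/2$.

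Given $y$, choose $(v,w)\in\mathcal C_H$ with $v\le y\le w$. Monotonicity in (\ref{stopped}) gives
\begin{equation*}
 \tilde S(v)-\Delta/2\le\tilde S(y)\le\tilde S(w)+\Delta/2 .
\end{equation*}
Both $v$ and $w$ are joined to $0$ by at most one link of each level. Outside the exceptional events we therefore have
\begin{align*}
 \sup|\tilde S|&\le\frac\Delta2+C\omega\sum_{h=0}^H\Big(\sqrt{\Lambda Nd\,(h+1)2^{-\kappa h}}+Bd(h+1)\Big)\\
 &\le\frac\Delta2+C_1\omega\Big(\kappa^{-3/2}\sqrt{\Lambda Nd}+dL\log^4N\Big),
\end{align*}
where $C_1\ge1$ is absolute and in particular independent of $\Delta$. Now choose
\begin{equation}\label{Delta}
 \Delta=2C_1\omega\Big(\kappa^{-3/2}\sqrt{\Lambda Nd}+dL\log^4N\Big).
\end{equation}
By Step 1 we get $\PP(\Delta_d>\Delta)\le\varepsilon/2$. This is trivially true as well if (\ref{Delta}) is at least $N$.

\smallskip
\textit{Step 4: removing the smoothing.} Since $\langle-z\rangle$ is also uniform, with probability at least $1-\varepsilon$ the bound $\Delta_d\le\Delta$ holds both for $z$ and for $\langle-z\rangle$. Fix such a $z$.

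Let $X=x_n$ with $n$ uniform in $\{1,\ldots,N\}$. Let $U$ be independent of $X$, with independent coordinates of density $F$ on $[-1/2,1/2]$, and put $X'=\langle X+U\rangle$. Then $\PP(X'\in[0,y))=\lambda(y)+S(y)/N$. As $U$ is symmetric, the laws of both $X'$ and $\langle-X'\rangle$ differ from Lebesgue measure by at most $\Delta/N$ on every box $[0,y)$.

We apply this to the box $[0,1-1/N)^d$ and use (\ref{fejer}). Outside an event of probability at most $(2\Delta+3d)/N$, we have $1/N<X_i'<1-1/N$ and $|U_i|<1/N$ for all $i$. In that case $|X_i-X_i'|<1/N$ as real numbers. Moving each coordinate of $y$ by at most $1/N$ within $[0,1]$ changes $\lambda(y)$ by at most $d/N$. Hence
\begin{equation*}
 D_N^*=\sup_y|\PP(X\in[0,y))-\lambda(y)|\le\frac{3\Delta+4d}N .
\end{equation*}
The claim follows from (\ref{Delta}), because $\Lambda d=\Gamma_\alpha(L)d^{2\alpha}$. \eop

\textit{Proof of Theorem \ref{T1}.} All terms $o(1)$ refer to $d\to\infty$ with $A$ fixed.

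(a) For $A\le2$ apply Proposition \ref{lower} with $M_0=\{1\}$. Now let $A>2$ and put $Y=\frac12\log L$. Let $M_0$ be the set of divisors of the product of all primes up to $Y$. This product is at most $4^Y\le L$. So $M_0$ is $L$-lacunary and $|M_0|\le L$.

Let $m=Y^{1+o(1)}$ be the number of primes up to $Y$, and put $h=\lfloor\log d/\log Y\rfloor$. Then
\begin{equation*}
 d^{1-o(1)}\le Y^h\le d,\qquad h\le Y^{1/A+o(1)}\le m/2 .
\end{equation*}
Consider the ordered pairs of coprime $u,v\in M_0$ with exactly $h$ prime factors each. Their number is $\binom mh\binom{m-h}h\ge(m/(2h))^{2h}$, and each satisfies $\max(u,v)\le d$. For each of them there are $2^{m-2h}$ pairs $a,b\in M_0$ with $a/b=u/v$. Since $|M_0|=2^m$, the number $\gamma$ in Proposition \ref{lower} satisfies
\begin{equation*}
 \sqrt{\gamma d}\ge\Big(\frac m{4h}\Big)^h\ge Y^{h(1-1/A-o(1))}\ge d^{1-1/A-o(1)} .
\end{equation*}
That proposition now gives (a).

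(b) Fix $\alpha$ with $\theta<\alpha<\min(1,\theta+\eta)$. Then $\alpha>1/2$ and $A(1-\alpha)<1$. By Corollary \ref{gamma}(a) and Lemma \ref{known}(a),
\begin{equation*}
 \log\Gamma_\alpha(L)=O_\alpha\big((\log L)^{1-\alpha}\big)=o(\log d).
\end{equation*}
Also $L$ grows faster than every power of $\log(dL)$. For large $d$, the condition $N\ge dL^3$ therefore implies $N/\log^8N\ge dL^2$, that is, $dL\log^4N/N\le\sqrt{d/N}$. Apply Proposition \ref{upper} with $\varepsilon=e^{-d}$. \eop

\textit{Proof of Theorem \ref{T2}.} Proposition \ref{upper} with $\alpha=1/2$ gives $K(L)\le C\sqrt{\Gamma(L)}$. Conversely, let $M_0$ be any finite nonempty $L$-lacunary set and take $d\ge\max M_0$. Then all pairs are counted in the sum defining $\gamma$, and Proposition \ref{lower} gives $K(L)\ge c\sqrt\gamma$. Taking the supremum over $M_0$ we get $K(L)\ge c\sqrt{\Gamma(L)}$.

The upper bound in (\ref{Kbounds}) follows from Corollary \ref{gamma}(a) and Lemma \ref{known}(b), since $\log(2\ell)\sim\log L$. The lower bound in (\ref{Kbounds}) and the estimate (\ref{polyrange}) follow from Proposition \ref{lower}, applied with $d\ge L$ to the set of Corollary \ref{gamma}(b). \eop

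\textit{Proof of Corollary \ref{C1}.} For the upper bound we may assume that $N$ is large. The first $N$ terms are $L$-lacunary with $L=\sqrt N$. Take $\alpha=1-1/\log\log N$. By Corollary \ref{gamma}(a) and Lemma \ref{known}(a) we have $\Gamma_\alpha(L)\le2G_\alpha(N)+1\le(\log N)^C$. Proposition \ref{upper} gives the claim.

The example is built in stages $j=3,4,\ldots$, starting from $a_1=1$. Suppose that $a_1,\ldots,a_{n_0}$ have been chosen. Take $A=j$, $\eta=1/j$ and a large $d$ with $L=\exp((\log d)^j)\ge n_0$. Continue the sequence by doubling up to the index $n_1=\lceil L^{1/\beta}\rceil$. Then append the first $n_1^3$ terms of the sequence from Theorem \ref{T1}(a), each multiplied by $2a_{n_1}$. The gap condition is preserved, because $n^{-\beta}\le1/L$ for $n\ge n_1$.

Multiplication by a fixed positive integer does not change the joint law of the appended points, and $n_1^3\ge dL^3$. For $N=n_1+n_1^3$ we obtain
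\begin{equation*}
 N\,\EE D_N^*\ge\tfrac12d^{1-2/j}n_1^{3/2}-n_1 .
\end{equation*}
Since $\log N=O_\beta((\log d)^j)$, we can take $d$ so large that
\begin{equation*}
 \sqrt N\,\EE D_N^*\ge j\,d^{1-3/j}(\log N)^j .
\end{equation*}
Letting $j\to\infty$ excludes every $\theta<1$ and every $C$. \eop

\end{document}
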